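\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Oh}{\mathcal{O}}

\title{\textsc{A Short Proof of Logarithmic Regret\\ for the Online Riccati Algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online control of a known linear system is considered, where each quadratic cost is disclosed after the control has been applied. Akbari, Gharesifard, and Linder showed that an online Newton--Hewer update has logarithmic regret, provided that its iterates stay bounded. A short, self-contained proof of their theorem is given. It rests on a scalar linear recursion for the relative error between the iterates and the Riccati solutions for the averaged costs. The same recursion shows that the iterates are always bounded, so the boundedness assumption can be dropped in every dimension, as can the reset step of the algorithm.
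\end{abstract}

\section{Introduction}

A controller often has to act before the price of its action is known, as when a building is heated under fluctuating energy prices. Online optimization evaluates such decisions by their \emph{regret}, the excess cost over the best fixed rule in hindsight. In a control system an action also moves the state, so a regret analysis has to account for the lasting effect of earlier policies.

We study the online linear quadratic problem of Cohen et al.~\cite{Cohen}, who obtained $\Oh(\sqrt T)$ regret over a horizon $T$ by semi-definite programming. Akbari, Gharesifard, and Linder~\cite{AGL} proposed to take, in each round, one step of the Newton--Hewer iteration~\cite{Hewer} for the average of the observed costs. Their main result~\cite[Theorem~5.1]{AGL} is an $\Oh(\log T)$ regret bound, under the assumption that the matrices $P_t$ produced by the algorithm are uniformly bounded. They verify this assumption for scalar systems and leave the general case open; the assumption is also made in~\cite{AGL-L4DC,Thesis}. Their proof, the only one we know of, controls $\|P_{t+1}-P_t\|$ by a quadratic recursion. This recursion is useful only once the increments are small, and a reset step is added to the algorithm to make them so. Sequential strong stability and the quadratic convergence of Newton's method are then used to bound the regret.

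In the wider literature, polylogarithmic regret has been obtained for other algorithms, under other assumptions on the costs and the noise~\cite{AHS,FS,Simchowitz}. For bounded disturbances and strongly convex costs, Xu~\cite{Xu} obtains logarithmic regret against linear policies with a common decay rate, by a covering algorithm that need not be efficient. Policy iteration with fixed costs and inexact evaluations is studied in~\cite{KTR,PJ}.

\medskip\noindent
{\bf Contributions.} We prove the theorem of~\cite{AGL} without its boundedness assumption. We compare $P_t$ with the Riccati solution $P_t^\star$ for the averaged costs, and measure the error multiplicatively. If $e_t$ is the least number with $P_t\preceq(1+e_t)P_t^\star$, then
\[
1+e_{t+1}\le(1+c/t)(1+\theta e_t)
\]
for constants $c$ and $\theta<1$, however large $e_t$ is. Hence $e_t=\Oh(1/t)$. This estimate replaces the boundedness assumption, the quadratic recursion, the reset, and the appeal to quadratic convergence. It shows that the algorithm stays within $\Oh(1/t)$ of the optimal policy for the costs seen so far, whose steady-state costs are bounded by a telescoping sum.

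Several ingredients are borrowed. Section~\ref{sec:pi} is classical~\cite{Hewer}. For fixed costs, the contraction of policy iteration in the semi-definite order appears in~\cite[Theorem~5]{Lee}, and the relative-error estimates \eqref{eq:contract} and \eqref{eq:vi} are linear quadratic instances of the argument of Lincoln and Rantzer for value iteration~\cite{LR}. The comparison of actual and steady-state costs, and the weighted norm used for it, follow~\cite{Cohen,AGL}. The telescoping step is the ``be the leader'' argument~\cite{KV}, a variant of which is used in~\cite{AGL}. We prove each of these facts in the form needed.

\medskip\noindent
{\bf Notation.} We write $\|\cdot\|$ for the operator norm, $\rho(\cdot)$ for the spectral radius, $\preceq$ for the semi-definite order, and $M\bullet N=\Tr(M^\top N)$. A matrix is $\Oh(a)$ if its norm is. Implied constants depend only on the data $A,B,W,X_1,K_1,\mu,\sigma$ introduced below, and not on $t$, $T$, or the cost sequence. We twice use the fact that a smooth map on an open set is bounded and Lipschitz on each compact subset.

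\section{Problem Formulation}

\subsection{Discrete-Time Linear Quadratic Gaussian Control}

The state $x_t\in\real^n$ and the control $u_t\in\real^m$ obey
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\ge1,
\]
where $A$ and $B$ are known, the $w_t$ are i.i.d.\ $\mathcal N(0,W)$ with $W\succeq0$, and $x_1$ is Gaussian and independent of the noise. A \emph{policy} is a matrix $K\in\real^{m\times n}$. We put $A_K=A-BK$ and call $K$ \emph{stable} if $\rho(A_K)<1$. If $u_t=-K_tx_t$ for a deterministic sequence of policies, then $X_t=\mathbb E[x_tx_t^\top]$ satisfies
\begin{equation}\label{eq:cov}
X_{t+1}=A_{K_t}X_tA_{K_t}^\top+W.
\end{equation}
The steady-state covariance of a stable policy is $\Sigma(K)=\sum_{i\ge0}A_K^iW(A_K^\top)^i$. It is the unique solution of the linear equation $\Sigma=A_K\Sigma A_K^\top+W$, so by Cramer's rule it is a smooth function on the open set of stable policies.

\subsection{Problem Setting}

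Positive-definite cost matrices $Q_t,R_t$ are fixed in advance, and the controller sees them only after applying $u_t=-K_tx_t$. With $C_t(K)=Q_t+K^\top R_tK$, its cost in round $t$ is
\[
J_t=\mathbb E\big[x_t^\top Q_tx_t+u_t^\top R_tu_t\big]=C_t(K_t)\bullet X_t.
\]
Let $J_t^K$ be the cost in round $t$ when a single policy $K$ is used from round $1$ onward. The regret is
\begin{equation}\label{eq:regret}
\mathcal R(T)=\sum_{t=1}^TJ_t-\inf_{K\text{ stable}}\sum_{t=1}^TJ_t^K.
\end{equation}

\section{Policy Improvement}\label{sec:pi}

Before stating the algorithm, we recall how the Newton--Hewer step acts for one pair $Q,R\succ0$. For $P\succeq0$, let
\[
C(K)=Q+K^\top RK,\qquad F(K,P)=C(K)+A_K^\top PA_K,\qquad G(R,P)=(B^\top PB+R)^{-1}B^\top PA.
\]
The map $F(K,\cdot)$ preserves order. Completing the square shows that $G=G(R,P)$ minimizes $F(\cdot,P)$:
\begin{equation}\label{eq:square}
F(K,P)-F(G,P)=(K-G)^\top(B^\top PB+R)(K-G)\succeq0.
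\end{equation}
The \emph{value} of a stable policy $K$ is
\begin{equation}\label{eq:value}
V(K)=\sum_{i\ge0}(A_K^\top)^iC(K)A_K^i.
\end{equation}
It is the unique fixed point of $F(K,\cdot)$, and the limit of its iterates from any starting point. By cyclicity of the trace,
\begin{equation}\label{eq:dual}
C(K)\bullet\Sigma(K)=V(K)\bullet W.
\end{equation}

\begin{lemma}\label{lem:pi}
Let $K$ be stable, $P=V(K)$, and $K^+=G(R,P)$. Then $K^+$ is stable and $V(K^+)\preceq F(L,P)$ for every policy $L$. In particular, $V(K^+)\preceq P$.
\end{lemma}

\begin{proof}
By \eqref{eq:square}, the matrix $P^+=F(K^+,P)$ satisfies $P^+\preceq F(L,P)$ for every $L$, and $L=K$ gives $P^+\preceq P$. Thus $F(K^+,\cdot)$ maps $\{U:0\preceq U\preceq P^+\}$ into itself. Its iterates from $0$ are the partial sums of the series \eqref{eq:value} for $K^+$, so that series converges and its sum is at most $P^+$. Since $C(K^+)\succ0$, convergence forces $A_{K^+}^i\to0$, so $K^+$ is stable.
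\end{proof}

Repeating the step yields the solution $P^\star$ of the discrete algebraic Riccati equation.

\begin{corollary}\label{cor:dare}
If a stable policy exists, then there is a stable $K^\star$ whose value $P^\star$ satisfies $K^\star=G(R,P^\star)$. Moreover, $P^\star\preceq F(K,P^\star)$ for every $K$, and $P^\star\preceq V(K)$ for every stable $K$.
\end{corollary}

\begin{proof}
Under repeated use of Lemma~\ref{lem:pi}, the values decrease to some $P^\star\succeq0$ and the policies converge to $K^\star=G(R,P^\star)$. In the limit $P^\star=F(K^\star,P^\star)$, so $K^\star$ is stable as in the last proof, and $P^\star=V(K^\star)$. Now \eqref{eq:square} gives $P^\star\preceq F(K,P^\star)$, and iterating this inequality gives the last claim.
\end{proof}

\section{The Online Riccati Algorithm}

We work under the standing assumption of~\cite{AGL}.

\begin{assumption}\label{assump}
A stable policy exists, and there are $\sigma>\mu>0$ such that $Q_t\succeq\mu I$, $R_t\succeq\mu I$, $\Tr(Q_t)\le\sigma$, and $\Tr(R_t)\le\sigma$ for all $t$.
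\end{assumption}

Let $\bar Q_t=\frac1t\sum_{s\le t}Q_s$ and $\bar R_t=\frac1t\sum_{s\le t}R_s$. We write $\bar C_t,F_t,V_t,K_t^\star,P_t^\star$ for the objects $C,F,V,K^\star,P^\star$ of Section~\ref{sec:pi} that belong to the pair $(\bar Q_t,\bar R_t)$, and we call $K_t^\star$ the \emph{leader} at time $t$.

\begin{algorithm}[ht]
\caption{\textbf{Online Riccati Update}~\cite{AGL}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $B$, and a stable policy $K_1$
\FOR{$t=1,2,\dots$}
\STATE apply $u_t=-K_tx_t$, then observe $Q_t$ and $R_t$
\STATE $P_t\leftarrow V_t(K_t)$
\STATE (optional reset) repeat $P_t\leftarrow V_t(G(\bar R_t,P_t))$ finitely many times
\STATE $K_{t+1}\leftarrow G(\bar R_t,P_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:pi} and induction, every policy occurring in Algorithm~\ref{alg} is stable. Thus $P_t$ is always the value under $V_t$ of a stable policy, and
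\begin{equation}\label{eq:inv}
P_t^\star\preceq P_t\preceq V_t(K_t).
\end{equation}

\begin{remark}[The reset step]
In~\cite{AGL} the reset is run in one prescribed round, until two consecutive matrices differ by at most a positive tolerance. The loop ends because these matrices decrease and hence converge. We allow any finite number of repetitions in any round, chosen without reference to the state. This covers both the original algorithm and the one with no reset.
\end{remark}

\section{Main Results}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assump}, for every stable $K_1$, the matrices $P_t$ of Algorithm~\ref{alg} are uniformly bounded, and
\[
\mathcal R(T)\le\Oh(\log T)\qquad\text{for }T\ge2.
\]
The bound remains true if the infimum in \eqref{eq:regret} is taken over all $K\in\real^{m\times n}$.
\end{theorem}

The proof compares both terms of the regret with $TP_T^\star\bullet W$. After an elementary fact about sequences, Lemma~\ref{lem:track} shows that the algorithm tracks the leader. Lemma~\ref{lem:upper} then bounds the cost of the algorithm from above, and Lemma~\ref{lem:lower} bounds the cost of every fixed policy from below.

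\subsection*{Proof of Theorem~\ref{thm:main}}

Write $A_t=A-BK_t$ and $A_t^\star=A-BK_t^\star$, and set
\[
c=\frac\sigma\mu,\qquad
\nu=\sigma\Big\|\sum_{i\ge0}(A_1^\top)^i(I+K_1^\top K_1)A_1^i\Big\|,\qquad
\theta=1-\frac\mu\nu\in(0,1).
\]
All cost matrices and their averages lie between $\mu I$ and $\sigma I$. Hence, for all $s$, $t$, and $K$,
\begin{equation}\label{eq:basic}
C_s(K)\preceq c\,\bar C_t(K),\qquad
\mu(I+K_t^{\star\top}K_t^\star)\preceq P_t^\star\preceq V_t(K_1)\preceq\nu I.
\end{equation}
Since $\bar C_t(K)\succeq\mu I=(1-\theta)\nu I$, it follows that
\begin{equation}\label{eq:theta}
\bar C_t(K)\succeq(1-\theta)P_t^\star,\qquad
A_t^{\star\top}P_t^\star A_t^\star=P_t^\star-\bar C_t(K_t^\star)\preceq\theta P_t^\star.
\end{equation}

\begin{lemma}\label{lem:scalar}
If $a_t\ge0$, $a_1\le b$, and $a_{t+1}\le(\theta+b/t)a_t+b/t$ for all $t\geq 1$, then $ta_t$ is bounded by a constant depending only on $\theta$ and $b$.
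\end{lemma}

\begin{proof}
The numbers $y_t=ta_t$ satisfy $y_{t+1}\le(1+1/t)(\theta+b/t)y_t+2b$. After a number of steps depending only on $\theta$ and $b$, the coefficient of $y_t$ is at most $(1+\theta)/2<1$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:track}
The differences $P_{t+1}^\star-P_t^\star$, $P_t-P_t^\star$, $K_{t+1}^\star-K_t^\star$, and $K_t-K_t^\star$ are all $\Oh(1/t)$.
\end{lemma}

\begin{proof}
Since $(t+1)\bar C_{t+1}=t\bar C_t+C_{t+1}$, we get from \eqref{eq:value} and \eqref{eq:basic} that, for every stable $K$,
\begin{equation}\label{eq:driftV}
tV_t(K)\preceq(t+1)V_{t+1}(K)\preceq(t+c)V_t(K).
\end{equation}
Take $K=K_{t+1}^\star$ in the first inequality and $K=K_t^\star$ in the second. By Corollary~\ref{cor:dare},
\begin{equation}\label{eq:driftP}
tP_t^\star\preceq(t+1)P_{t+1}^\star\preceq(t+c)P_t^\star,
\end{equation}
and so $P_{t+1}^\star-P_t^\star=\Oh(1/t)$.

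Let $e_t\ge0$ be the least number with $P_t\preceq(1+e_t)P_t^\star$. By \eqref{eq:inv} and \eqref{eq:basic}, $e_1\le\nu/\mu$. Lemma~\ref{lem:pi} with $L=K_t^\star$, followed by \eqref{eq:theta}, gives
\begin{equation}\label{eq:contract}
V_t(K_{t+1})\preceq F_t(K_t^\star,P_t)\preceq P_t^\star+e_tA_t^{\star\top}P_t^\star A_t^\star\preceq(1+\theta e_t)P_t^\star.
\end{equation}
Combining this with \eqref{eq:inv}, \eqref{eq:driftV}, and \eqref{eq:driftP}, we obtain
\[
P_{t+1}\preceq V_{t+1}(K_{t+1})\preceq\frac{t+c}{t+1}(1+\theta e_t)P_t^\star\preceq\Big(1+\frac ct\Big)(1+\theta e_t)P_{t+1}^\star.
\]
Thus $e_{t+1}\le(\theta+c/t)e_t+c/t$, and Lemma~\ref{lem:scalar} yields $\|P_t-P_t^\star\|\le\nu e_t=\Oh(1/t)$.

Finally, $\bar R_{t+1}-\bar R_t=\Oh(1/t)$. The pairs $(\bar R_t,P_t)$, $(\bar R_t,P_t^\star)$, and $(\bar R_{t+1},P_{t+1}^\star)$ are therefore within $\Oh(1/t)$ of each other, and they lie in a fixed compact set of positive-definite pairs. Their images under the smooth map $G$ are $K_{t+1}$, $K_t^\star$, and $K_{t+1}^\star$, so these are also within $\Oh(1/t)$ of each other.
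\end{proof}

We now show that the algorithm pays nearly the steady-state cost of the leader, and we add up these costs.

\begin{lemma}\label{lem:upper}
For $T\ge2$, we have $\sum_{t=1}^TJ_t\le TP_T^\star\bullet W+\Oh(\log T)$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic} and \eqref{eq:theta}, the leaders lie in the compact set $\{K:\|K\|^2\le\nu/\mu,\ \rho(A_K)^2\le\theta\}$ of stable policies. So $\Sigma_t=\Sigma(K_t^\star)$ is bounded, and $\Sigma_{t+1}-\Sigma_t=\Oh(1/t)$ by Lemma~\ref{lem:track}. That lemma also gives $A_t-A_t^\star=\Oh(1/t)$, whence $\Sigma_{t+1}=A_t\Sigma_tA_t^\top+W+\Oh(1/t)$. Subtracting this from \eqref{eq:cov}, we see that $Z_t=X_t-\Sigma_t$ satisfies
\[
Z_{t+1}=A_tZ_tA_t^\top+\Oh(1/t).
\]
By Lemma~\ref{lem:track}, \eqref{eq:theta}, and $P_t^\star\succeq\mu I$,
\[
A_t^\top P_{t+1}^\star A_t=A_t^{\star\top}P_t^\star A_t^\star+\Oh(1/t)\preceq\big(\theta+\Oh(1/t)\big)P_t^\star.
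\]
With $H_t=(P_t^\star)^{1/2}$, this says that $\|H_{t+1}A_tH_t^{-1}\|^2\le\theta+\Oh(1/t)$. Hence $a_t=\|H_tZ_tH_t\|$ satisfies the hypothesis of Lemma~\ref{lem:scalar}, and $\|Z_t\|\le a_t/\mu=\Oh(1/t)$. Consequently,
\[
J_t=C_t(K_t)\bullet X_t=C_t(K_t^\star)\bullet\Sigma_t+\Oh(1/t).
\]
Now $C_t=t\bar C_t-(t-1)\bar C_{t-1}$, where terms with index $0$ are read as zero. By \eqref{eq:dual} and Corollary~\ref{cor:dare},
\[
C_t(K_t^\star)\bullet\Sigma_t=\big(tV_t(K_t^\star)-(t-1)V_{t-1}(K_t^\star)\big)\bullet W\le\big(tP_t^\star-(t-1)P_{t-1}^\star\big)\bullet W.
\]
Summing the last two displays over $t\le T$ proves the lemma.
\end{proof}

A competing policy may approach its steady state arbitrarily slowly. We therefore charge it only for the noise of the most recent $\Oh(\log T)$ rounds.

\begin{lemma}\label{lem:lower}
Let $T\ge2$ and $h=\lceil(\nu/\mu)\log T\rceil$. Every policy $K$, stable or not, satisfies
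\[
\sum_{t=1}^TJ_t^K\ge(T-ch-1)\,P_T^\star\bullet W.
\]
\end{lemma}

\begin{proof}
Costs are nonnegative, so we may assume that $T>ch$. Let $U_j=\sum_{i=0}^{j-1}(A_K^\top)^i\bar C_T(K)A_K^i$. We claim that $U_j\succeq(1-\theta^j)P_T^\star$. This holds for $j=0$, and if it holds for $j$, then Corollary~\ref{cor:dare} and \eqref{eq:theta} give
\begin{equation}\label{eq:vi}
U_{j+1}=F_T(K,U_j)\succeq(1-\theta^j)F_T(K,P_T^\star)+\theta^j\bar C_T(K)\succeq(1-\theta^{j+1})P_T^\star.
\end{equation}
For $t>h$, the second moment of the state under $K$ is at least $Y=\sum_{i=0}^{h-1}A_K^iW(A_K^\top)^i$, by \eqref{eq:cov}. Also, by \eqref{eq:basic},
\[
\sum_{t=h+1}^TC_t(K)=T\bar C_T(K)-\sum_{t=1}^hC_t(K)\succeq(T-ch)\bar C_T(K).
\]
Discarding the first $h$ rounds, we obtain
\[
\sum_{t=1}^TJ_t^K\ge(T-ch)\,\bar C_T(K)\bullet Y=(T-ch)\,U_h\bullet W\ge(T-ch)(1-\theta^h)\,P_T^\star\bullet W.
\]
The lemma follows because $\theta^h\le e^{-h\mu/\nu}\le1/T$.
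\end{proof}

Lemma~\ref{lem:track} and \eqref{eq:basic} show that $\|P_t\|\le\nu+\Oh(1/t)$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} show that, uniformly in $K\in\real^{m\times n}$,
\[
\sum_{t=1}^TJ_t-\sum_{t=1}^TJ_t^K\le(ch+1)\,\nu\,\Tr(W)+\Oh(\log T)=\Oh(\log T).
\]
This proves Theorem~\ref{thm:main}.\qed

\begin{remark}[Boundedness]
Two obstacles to proving boundedness are described in~\cite{AGL}. First, the Newton--Hewer iterates are not monotone in the cost matrices~\cite{AGL-mono}. Our argument needs monotonicity only for the value of a fixed policy, in \eqref{eq:driftV}. Second, a matrix $P\succeq P^\star$ can make $G(R,P)$ nearly unstable~\cite[Remark~A.2]{AGL}. The algorithm, however, applies $G$ only to values of stable policies, and for these Lemma~\ref{lem:pi} shows that the value cannot increase.
\end{remark}

\begin{remark}[The competing policy and the constants]
The transient estimate in~\cite[Lemma~5.7]{AGL} is stated for the Riccati policy $K_T^\star$. The regret involves the best policy over the finite horizon, which need not be $K_T^\star$, and Lemma~\ref{lem:lower} covers that policy too. We have not tried to optimize or display the implied constants. The bound displayed in~\cite[(45)]{AGL} involves quantities determined by the run of the algorithm up to the reset, whereas ours depends only on $A,B,W,X_1,K_1,\mu,\sigma$.
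\end{remark}

\end{document}
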